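\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Decoupling Systemic Risk: Unique Factorization of Maxima of\\ Independent Analytic or Locally Complete Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A series of maxima records the size of the worst loss in each period, but not its cause. Models that decouple such a series into competing sources usually prescribe the form of their distributions. This paper shows that serial dependence can replace that prescription. Let the series be the maximum of an i.i.d.\ background and finitely many stationary first-order Markov chains, all mutually independent. Suppose that each chain has real-analytic finite-dimensional distribution functions and a positive marginal density, and that no chain is i.i.d. Then the law of the series determines the number of chains, the law of each chain, and the law of the background. A window whose length depends only on a bound for the number of chains is enough. A second theorem replaces analyticity by a local completeness condition on continuous, positive and suitably bounded transition densities. It admits finitely dependent and finite-state hidden Markov backgrounds with positive distribution functions. Consistent estimation follows over increasing compact classes, under a mixing condition. Counterexamples show that infinite differentiability alone does not give uniqueness.
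\end{abstract}

{\bf Keywords}: competing risks, extreme value analysis, nonparametric identification, nonlinear time series, systemic risk.

\section{Introduction}
The worst loss in a market, the highest water level in a river basin and the peak load in a network are each the outcome of a competition among several mechanisms. The record usually keeps only the winning value. To manage the risk one would like to know how many mechanisms are at work, how each of them evolves, and which is likely to have produced a given event. The first question is whether the record contains this information at all.

Extreme value theory offers several models for such data. Dynamic Fr\'echet models for maxima are developed in \cite{zzc}, max-linear competing factor models in \cite{cz}, and limit laws for maxima of maxima in \cite{cao}. Ji, Li and Zhang \cite{jlz} pose the problem of decoupling one series of maxima into endopathic (internal) and exopathic (external) risks. Their autoregressive conditional accelerated Fr\'echet (AcAF) model does so with two conditionally Fr\'echet sources, and they name the passage to more sources as a direction for future work. Their paper is the starting point of this one. We ask when the sources are determined by the observed process itself, with neither their number nor their distributional form supplied.

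Classical competing risks theory needs more than the winning value. Independent risks are identified when the cause is also recorded \cite{berman}. Dependent risks are not identified even then \cite{tsiatis}, unless further structure such as covariates is available \cite{hh}. Without causes, the problem is to factor a product of distribution functions. The closest earlier work is that of Anderson and Ghurye \cite{ag77,ag78}, who prove unique factorization within certain parametric families, notably for normal laws in dimensions one and two. Multivariate normal extensions are surveyed in \cite{muk}. Recent results treat translates of a fixed noise law \cite{my} and Fr\'echet factors \cite{gto}. Theorems of Kotlarski type are nonparametric, but require two maxima with a known pattern of shared components; see \cite{rao}.

The problem is also one of identifying a hidden Markov model. Nonparametric results such as \cite{amr,gcr,ahl} concern finitely many hidden states, whereas here the hidden state is continuous and its dimension is unknown. Maxima of independent hidden Markov sources have been used in algorithms for separating sounds recorded by one microphone \cite{roweis}. We know of no earlier nonparametric uniqueness theorem for the maximum of an unknown number of Markov chains.

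This paper makes three contributions. First, for independent analytic Markov sources and an i.i.d.\ background, we solve the identification problem completely. Sources without memory merge into the background, and every other source is determined. The sources need not be reversible, mixing, generic, or different from one another in tail index or persistence. The statement resembles the identifiability theorem of independent component analysis \cite{comon}, with i.i.d.\ sequences in the role of Gaussian variables, except that one observed channel serves for any number of sources. Second, we prove uniqueness for locally complete sources, which need not be smooth, against a dependent background of finite rank. This covers Fr\'echet sources whose scale and strictly monotone tail index are unknown functions of their own last value. Third, we obtain consistent estimators of the sources and their number, under compactness and mixing conditions.

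Section \ref{sec:model} presents the model and the two uniqueness theorems. Section \ref{sec:est} treats estimation. Section \ref{sec:ex} gives examples and counterexamples, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Markov competing risks model}\label{sec:model}
\subsection{Background and motivation}
In the AcAF model both sources react to the past of the observed maximum. A split of this kind cannot be unique without a restriction on the form of the sources. If $H_t$ is the conditional distribution function of the maximum given its past, then two conditionally independent sources with distribution functions $H_t^{\tau}$ and $H_t^{1-\tau}$ reproduce the same process for every $\tau\in(0,1)$.

We therefore let each source react to its own past. A source then carries information from one period to the next even while another source hides it, and this private memory is what makes it identifiable. Markov chains are standard models for a single series of extremes \cite{stc} and for copula-based time series \cite{cf}. The resulting model is an alternative to the AcAF model and does not contain it.

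\subsection{Model specification}
We observe
\begin{equation}\label{model}
Q_t=\max(Z_t,X_{1t},\dots,X_{kt}),\qquad t\in\mathbb Z,
\end{equation}
where $k\ge0$ and the processes $Z,X_1,\dots,X_k$ are stationary and mutually independent. Each \emph{source} $X_j$ is a first-order Markov chain on $(0,\infty)$. The \emph{background} $Z$ takes values in $[0,\infty)$, and $Z\equiv0$ means that it is absent. Borrowing the vocabulary of \cite{jlz}, one may regard the sources as endopathic and the background as exopathic.

A \emph{decomposition} consists of the law of $Z$ and the unordered list of the laws of $X_1,\dots,X_k$, with repetitions counted. A \emph{word} is a finite sequence $x=(x_1,\dots,x_n)$ of letters in $(0,\infty]$. Commas denote concatenation, and $\infty^m$ is the word of $m$ infinite letters. For a stationary process $X$ put
\[
F(x)=P(X_1\le x_1,\dots,X_n\le x_n),
\]
where the subscripts now denote time. We write $F_Q$, $F_Z$ and $F_j$ for the functions belonging to $Q$, $Z$ and the $j$th source. Model \eqref{model} says that
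\begin{equation}\label{product}
F_Q(x)=F_Z(x)F_1(x)\cdots F_k(x)\quad\text{for every word }x .
\end{equation}

\begin{definition}[Analytic source]
A source is analytic if $F$ is real analytic on $(0,\infty)^n$ for every $n$, and its marginal density $\pi$ is positive on $(0,\infty)$.
\end{definition}

\subsection{Uniqueness of the decoupling}
\begin{theorem}[Unique factorization]\label{thmA}
For every $k\ge1$ there is an integer $N(k)$ with the following property. Consider two decompositions, each with an i.i.d.\ background and at most $k$ analytic sources, none of which is i.i.d. If they give the same law of $(Q_1,\dots,Q_{N(k)})$, then they are equal.
\end{theorem}

In particular, within this class the law of the whole process $Q$ determines the decomposition, with no prior bound on $k$. The exclusion of i.i.d.\ sources is necessary, because such a source can be absorbed into the background.

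\begin{remark}
Up to relabeling, the decomposition determines the joint law of $Q$ and the unobserved causes $J_t$, where $J_t$ indexes the component that attains the maximum. Thus the attribution probabilities $P(J_t=j\mid Q_1,\dots,Q_n)$ are identified. So are the tail of each source, even when a heavier tail masks it, and the law the system would have if that source were removed.
\end{remark}

\begin{remark}
The marginal law of $Z$ is arbitrary. Replacing $Z_t$ by $\max(Z_t,c)$ shows that the censored process $\max(Q_t,c)$ determines all the sources, however high the threshold $c$ is. This rests on analytic continuation and is not a claim of numerical stability.
\end{remark}

\begin{remark}
The analogue for sums is false: a sum of independent Gaussian AR(1) processes with a common coefficient is another such process. Theorem \ref{thmA} says that no analytic family with memory behaves in this way under maxima.
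\end{remark}

The idea of the proof is as follows. Differentiate $\log F_Q$ once in a past threshold and once in a future threshold, and arrange the results in a matrix. Up to an error of bounded rank, this matrix is $\sum_jB_j/F_j$, where $B_j$ is the corresponding matrix of derivatives of $F_j$. By the Markov property, the derivative of $B_j$ in any intermediate threshold has rank at most one. Modulo bounded rank, the $B_j$ therefore behave as constants, while the scalars $1/F_j$ vary and separate them. This handles sources whose $B_j$ have large rank. The other sources are described by finite matrices, and we separate them by the zero sets of their matrix coefficients on an algebraic group.

\subsection{Decoupling under a dependent background}
For a transition density $p$ and a finite signed measure $\nu$ on $(0,\infty)$, write $\nu p(y)=\int p(x,y)\nu(dx)$.

\begin{definition}[Locally complete source]
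A source is locally complete if it has a continuous positive transition density $p$, the function $\sup_xp(x,y)$ is locally bounded in $y$, and for every $\nu\ne0$ there is no open interval on which $\nu p$ vanishes identically.
\end{definition}

\begin{definition}[Background of finite rank]
A background has finite rank if $F_Z>0$ on all words and, for some $m_0\ge0$, the functions $u\mapsto F_Z(u,\infty^{m_0},w)$, indexed by all words $w$, span a finite-dimensional space.
\end{definition}

Provided that $F_Z>0$, this class contains every $m$-dependent process, such as a moving maximum of finite order, and every hidden Markov model with finitely many states. It is closed under independent maxima. No density is required.

\begin{theorem}[Dependent background]\label{thmB}
Two decompositions, each with finitely many locally complete sources and a background of finite rank, are equal if they give the same law of the process $Q$.
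\end{theorem}

\section{Estimation of the sources}\label{sec:est}
Let $\mathcal C_1\subset\mathcal C_2\subset\cdots$ be sets of source laws and $\mathcal B_1\subset\mathcal B_2\subset\cdots$ sets of background laws, each compact for weak convergence on $[0,\infty)^{\mathbb Z}$. Assume that all their members satisfy the hypotheses of Theorem \ref{thmA}, or that all satisfy those of Theorem \ref{thmB}. Let $\Theta_m$ consist of the decompositions with at most $m$ sources from $\mathcal C_m$ and a background from $\mathcal B_m$. It is a compact space, being a finite disjoint union over the number of sources. Write $P_\theta$ for the law of $Q$ under $\theta$.

Fix continuous functions $\phi_i:[0,\infty)^i\to[-1,1]$, $i\ge1$, whose expectations $P\phi_i$ determine a stationary law $P$. Let $\bar\phi_{i,n}$ be the average of $\phi_i$ over the blocks of $i$ consecutive values in $Q_1,\dots,Q_n$, and put
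\[
\Delta_n(\theta)=\sum_{i\le n/2}2^{-i}\,|\bar\phi_{i,n}-P_\theta\phi_i| .
\]
Let $(\hat m_n,\hat\theta_n)$ be a measurable minimizer of $\Delta_n(\theta)+mn^{-1/4}$ over $m\ge1$ and $\theta\in\Theta_m$.

\begin{theorem}[Consistency]\label{thmC}
Suppose that the true decomposition $\theta_0$ lies in some $\Theta_m$, and that $Q$ has summable strong mixing coefficients. Then $\hat\theta_n$ has the correct number of sources with probability tending to one. After relabeling, the estimated laws of the sources and of the background converge weakly, in probability, to the true ones.
\end{theorem}

The classes may be infinite-dimensional. For instance, let $\mathcal C_m$ consist of the chains with a Fr\'echet margin whose scale and shape lie in $[1/m,m]$, and with a copula density subject to three conditions. It is at least $1/m$ on $[0,1]^2$, its uniform distance from the constant $1$ is at least $1/m$, and it extends holomorphically, bounded by $m$, to the complex $1/m$-neighborhood of $[0,1]^2$. This class is compact by Montel's theorem, and its members mix geometrically by Doeblin's condition.

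\section{Examples and counterexamples}\label{sec:ex}
\subsection{Sources covered by the theorems}
\begin{proposition}\label{examples}
\begin{itemize}
\item[1.] A stationary chain with a positive analytic marginal density is analytic if its copula is Gaussian with correlation $|\rho|<1$, or if its copula density is analytic on a neighborhood of $[0,1]^2$.
\item[2.] A stationary chain with a continuous positive marginal density and a Gaussian copula with $0<|\rho|<1$ is locally complete.
\item[3.] Let $\sigma$ and $\alpha$ be continuous functions on $(0,\infty)$, bounded away from $0$ and $\infty$, with $\alpha$ strictly monotone. Let $\{Y_t\}$ be i.i.d.\ unit Fr\'echet. Then the recursion
\[
X_t=\sigma(X_{t-1})\,Y_t^{1/\alpha(X_{t-1})}
\]
defines a chain with a stationary law, and this source is locally complete.
\end{itemize}
\end{proposition}

Part 3 is a nonparametric first-order version of the model of \cite{zzc}. By Theorem \ref{thmB}, the maximum of any finite number of such independent sources and a background of finite rank determines every function $\sigma_j$ and $\alpha_j$.

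\subsection{Limits of decoupling}
\begin{proposition}\label{counter}
\begin{itemize}
\item[1.] There are two different decompositions with the same law of $Q$, each consisting of an i.i.d.\ background with $F_Z>0$ and one non-i.i.d.\ source with a positive $C^\infty$ transition density.
\item[2.] Theorem \ref{thmA} is false with $N(k)$ replaced by $2$, already for $k=1$.
\end{itemize}
\end{proposition}

Singular transitions can also destroy uniqueness. The maximum of independent max-autoregressive chains $X_t=\max(aX_{t-1},Y_t)$ with a common $a\in(0,1)$ is again max-autoregressive. Such chains and their time reversals appear in the classification of max-stable Markov chains in \cite{de}.

\section{Conclusion}\label{sec:con}
For independent first-order Markov sources that are analytic and not i.i.d., or locally complete, the decoupling of a series of maxima is a property of its law, under the respective conditions on the background. Neither recorded causes nor a parametric family is needed. Several questions remain open. Our bound for $N(k)$ is explicit but very large, and the shortest sufficient window is unknown. Theorem \ref{thmC} gives no rate of convergence. Sources of higher Markov order, and sources that combine private memory with feedback from $Q$, are not covered.

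\appendix
\section{Appendix: proofs}
\subsection{Separation by rank}
For an analytic or locally complete source put $a(u;x)=\partial_xF(u,x)$ and $b(x;w)=\partial_xF(x,w)/\pi(x)$, where $u,w$ are words and $x$ is a finite letter. The regularity of $F$ in the locally complete case is checked in Section \ref{proofB}. Since past and future are independent given the present,
\begin{equation}\label{markov}
\partial_xF(u,x,w)=a(u;x)\,b(x;w).
\end{equation}
This holds for almost every $x$, and hence for all $x$ by continuity.

Split a word as $(u,v,w)$ with $u,w\in(0,\infty)^R$. The \emph{cross Hessian} of a function $L$ is the $R\times R$ matrix $\mathcal HL=(\partial_{u_i}\partial_{w_l}L)_{i,l}$. Put $B=\mathcal HF$. By \eqref{markov},
\begin{equation}\label{rankone}
\partial_{v_i}B=\nabla_ua(u,v_{<i};v_i)\,\nabla_wb(v_i;v_{>i},w)^T ,
\end{equation}
which has rank at most one. For a smooth function $\psi$, the chain rule gives
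\begin{equation}\label{chain}
\mathcal H\psi(F)=\psi'(F)B+\psi''(F)\nabla_uF\,\nabla_wF^T ,
\end{equation}
and the last term also has rank at most one. Define $\Lambda(K,r)=K4^K(K+r)$.

\begin{lemma}\label{separate}
Take $K$ sources, all analytic or all locally complete, constants $c_j$, and an integer $m\ge1$. Fix $u,w$, and let the finite letters of $v$ range over an open set. Put $g_j(v)=F_j(u,v,w)^{-m}$, and suppose that $S=\sum_jc_jg_jB_j$ has rank at most $r$ on this set. Suppose also that
\[
\det\big(\partial^{\gamma_i}g_j(v^\circ)\big)_{i,j\le K}\ne0
\]
at a point $v^\circ$ of the set, for multi-indices with $|\gamma_i|\le K-1$. In the locally complete case their entries are required to be $0$ or $1$. Then $\rank\big(c_jB_j(u,v^\circ,w)\big)<\Lambda(K,r)$ for every $j$.
\end{lemma}

\begin{proof}
A derivative is a limit of difference quotients, and rank bounds pass to limits. So each differentiation at most doubles a rank bound that holds on an open set. Let $\gamma$ be one of the $\gamma_i$. Then $\rank\partial^\gamma S\le2^{K-1}r$. By Leibniz's rule, $\partial^\gamma S-\sum_jc_j(\partial^\gamma g_j)B_j$ is a sum of at most $K2^{K-1}$ scalar multiples of matrices $\partial^\eta B_j$ with $0\neq\eta\le\gamma$. Each has rank at most $2^{K-1}$ by \eqref{rankone}. Hence
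\[
\rank\sum_j(\partial^{\gamma_i}g_j)\,c_jB_j<4^K(K+r),\qquad i=1,\dots,K .
\]
At $v^\circ$, every $c_jB_j$ is a linear combination of these $K$ matrices.
\end{proof}

\subsection{Analytic sources of large rank}
For an analytic source we use the version $p(x,y)=\partial_x\partial_yF(x,y)/\pi(x)$ of the transition density. The \emph{rank} of the source is the supremum of the sizes of nonsingular matrices $(p(x_i,y_l))$. Note that $F>0$, because a nonnegative nondecreasing function that vanishes at a point vanishes on an open set.

We use two elementary facts. Linearly independent analytic functions on a connected open set remain independent on every nonempty open subset. Also, if pointwise independent smooth vector functions on a connected open set have all first derivatives in their span, then that span is constant, since their exterior product has derivatives proportional to itself. We call the second fact the \emph{constant span principle}.

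\begin{lemma}\label{det}
Let $A$ be an analytic $r\times r$ matrix function on $(0,\infty)$ with $A'=fg^T$, where $f$ and $g$ each have linearly independent analytic components. Then $\det A\not\equiv0$.
\end{lemma}

\begin{proof}
Otherwise, on some interval $A$ has constant rank less than $r$, and its left and right kernels have analytic bases. For respective basis vectors $\xi$ and $\eta$, differentiating $A\eta=0$ gives $(\xi^Tf)(g^T\eta)=-\xi^TA\eta'=0$. By analyticity, either $g^T\eta\equiv0$ for all $\eta$, or $\xi^Tf\equiv0$ for all $\xi$. In the first case $A\eta'=-A'\eta=0$, so the right kernel is constant. A fixed nonzero vector is then orthogonal to $g$ on an interval, a contradiction. The second case is symmetric.
\end{proof}

\begin{lemma}\label{nondeg}
If an analytic source has rank at least $R$, then $\det B\not\equiv0$ on $(0,\infty)^{R+n+R}$ for every $n\ge1$.
\end{lemma}

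\begin{proof}
Choose $y_1,\dots,y_R$ so that $q(x)=(p(x,y_l))_{l\le R}$ has independent components. We first show that for each $r\le R$ there is $u\in(0,\infty)^r$ for which $f(x)=\nabla_ua(u;x)$ has independent components. For $r=1$ this holds because $f(x)=\pi(u)p(u,x)$.

Given such a $u$ with $r<R$, let $M(x)$ be the $r\times R$ matrix with entries $\partial_{u_i}a(u,x;y_l)$. By \eqref{markov}, $\partial_xa(u,x;y)=a(u;x)p(x,y)$, so $M'=fq^T$. Apply Lemma \ref{det} to the first $r$ columns. It gives an interval on which $M$ has rank $r$, and we may also require $a(u;x)\ne0$ there. If $q^T$ lay in the row space of $M$ throughout the interval, that space would be constant, and $q$ would stay in a proper subspace of $\mathbb R^R$. This is impossible. So for some $x$, appending the row $a(u;x)q(x)^T$ to $M(x)$ gives rank $r+1$. The columns of the enlarged matrix are the gradients of $a(u,x;y_l)$ in $(u,x)$, which completes the induction.

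For $r=R$, Lemma \ref{det} makes $M(x)$ nonsingular for some $x$. Thus a letter can be appended, without differentiating in it, so that independence is preserved. Repeating this, we find $v_1,\dots,v_{n-1}$ such that $x\mapsto\nabla_ua(u,v_{<n};x)$ has independent components. The time-reversed chain is analytic and has the same rank. The induction applied to it gives $w\in(0,\infty)^R$ such that $x\mapsto\nabla_wb(x;w)$ has independent components. Now apply \eqref{rankone} and Lemma \ref{det} in the variable $v_n$.
\end{proof}

Step 1 of the next proof includes the classical criterion of generalized Wronskians; see \cite{bd}. Step 2 is the Wronskian argument used for powers of polynomials in \cite{reznick}.

\begin{lemma}\label{large}
Take $K$ analytic sources with distinct laws, each of rank at least $R$, where $R\ge\Lambda(K,K+r)$. Put $n_0=2+RK(K-1)$. If $\mathcal H\sum_jc_j\log F_j$ has rank at most $r$ everywhere on $(0,\infty)^{R+n_0+R}$, then all $c_j$ vanish.
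\end{lemma}

\begin{proof}
Let $I(m,n)$ be the statement that $F_1^{-m},\dots,F_K^{-m}$ are linearly independent on $(0,\infty)^n$. Letting a letter tend to infinity shows that $I(m,n)$ implies $I(m,n+1)$.

\emph{Step 1. If $I(m,n)$ holds and $\sum_je_jF_j^{-m}B_j$ has rank at most $K+r$ on $(0,\infty)^{R+n+R}$, then the constants $e_j$ all vanish.}

Independence is witnessed by a nonzero determinant of values at $K$ words. Since $F_j(u,v,w)\to F_j(v)$ as the letters of $u,w$ tend to infinity, the functions $g_j=F_j(u,\cdot,w)^{-m}$ are independent whenever those letters are large. By Lemma \ref{nondeg} and analyticity, we can fix such $u,w$ for which $\prod_j\det B_j(u,\cdot,w)\not\equiv0$.

Put $g=(g_j)_{j\le K}$, and let $\rho_s$ be the maximum over $v$ of the dimension of the span of $\{\partial^\gamma g(v):|\gamma|\le s\}$. If $\rho_s=\rho_{s+1}$, the constant span principle shows that this span is constant on some ball. It contains $g(v)$ for all $v$ in the ball, so $\rho_s=K$. Since $\rho_0=1$, it follows that $\rho_{K-1}=K$. Hence a determinant as in Lemma \ref{separate} is not identically zero. Choose $v^\circ$ at which neither it nor any $\det B_j$ vanishes. Lemma \ref{separate} gives $\rank(e_jB_j)<R$, so $e_j=0$.

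\emph{Step 2. $I(m,2)$ holds for some integer $m$ with $1\le m\le1+K(K-1)/2$.}

A stationary Markov chain is determined by the law of two consecutive values. So for $j\neq l$ the function $\log F_j-\log F_l$ is not identically zero on $(0,\infty)^2$. It tends to zero at infinity, and hence is not constant. Choose a point and a direction for which the directional derivatives $\tau_j$ of the $\log F_j$ are distinct. At that point, the $i$th derivative of $F_j^{-m}$ in that direction equals $F_j^{-m}$ times a polynomial in $m$ of degree at most $i$, whose coefficient of $m^i$ is $(-\tau_j)^i$. The Wronskian divided by $\prod_jF_j^{-m}$ is therefore a polynomial in $m$ of degree $K(K-1)/2$, whose leading coefficient is a nonzero Vandermonde determinant. One of the stated integers is not a root.

\emph{Step 3. Descent in $m$.}

Suppose that $m\ge1$, that $I(m+1,n)$ holds, and that $\sum_je_jF_j^{-m}=0$ on $(0,\infty)^{n+2R}$. By \eqref{chain}, $\sum_je_jF_j^{-m-1}B_j$ has rank at most $K$, so all $e_j$ vanish by Step 1. Thus $I(m+1,n)$ implies $I(m,n+2R)$. Starting from Step 2, we reach $I(1,n_0)$. Finally, the hypothesis and \eqref{chain} show that $\sum_jc_jF_j^{-1}B_j$ has rank at most $K+r$, and Step 1 applies once more.
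\end{proof}

\subsection{Analytic sources of finite rank}
Let an analytic source have rank $d<\infty$. Choose a nonsingular $d\times d$ matrix $(p(x_i,y_l))$. Since nonsingularity is an open condition, we may assume that $p(x_i,\cdot)$ and $\pi(\cdot)p(\cdot,y_l)$ are integrable. Then $p(x,y)=f(x)^Tg(y)$, where $f$ and $g$ each have $d$ independent analytic components, which are linear combinations of the $p(\cdot,y_l)$ and of the $p(x_i,\cdot)$, respectively. Put
\[
\lambda=\int_0^\infty\pi f,\qquad \omega=\int_0^\infty g,\qquad A(x)=\int_0^xg(z)f(z)^Tdz .
\]
The last integral converges absolutely, because the nonnegative function $z\mapsto\partial_1\partial_3F(x_i,z,y_l)$ has derivative $\pi(x_i)p(x_i,z)p(z,y_l)\ge0$. We have $\pi=\lambda^Tg$ and $f^T\omega=1$, and therefore
\begin{equation}\label{linear}
F(x_1,\dots,x_n)=\lambda^TA(x_1)\cdots A(x_n)\omega,\qquad\lambda^T\omega=1 .
\end{equation}
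In particular $\rank B\le d$. If $d=1$, then $f$ is constant and the source is i.i.d.

\begin{lemma}\label{finite}
Take $K\ge1$ analytic sources with distinct laws and finite ranks $d_j\ge2$. There are no nonzero integers $n_1,\dots,n_K$ and positive analytic function $h$ such that
\begin{equation}\label{relation}
\prod_{j=1}^KF_j(x_1,\dots,x_n)^{n_j}=\prod_{t=1}^nh(x_t)
\end{equation}
on $(0,\infty)^n$ for all $n$.
\end{lemma}

\begin{proof}
Assume \eqref{relation}. By Lemma \ref{det}, all $A_j(x)$ are invertible on some open interval $I$. Put $\mathcal A(x)=(h(x),A_1(x),\dots,A_K(x))$. Let $G$ be the Zariski closure, in $\mathbb C^\times\times\prod_jGL_{d_j}(\mathbb C)$, of the semigroup generated by $\mathcal A(I)$. It is a group, because for $s\in G$ the decreasing closed sets $s^nG$ stabilize, which gives $sG=G$. Let $G^\circ$ be its identity component. Its Lie algebra contains $\mathcal A(x)^{-1}\mathcal A'(x)$ for $x\in I$. For $s=(s_0,\dots,s_K)$ put $\varphi_j(s)=\lambda_j^Ts_j\omega_j$. By \eqref{linear} and \eqref{relation},
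\begin{equation}\label{poly}
\prod_{n_j>0}\varphi_j(s)^{n_j}=s_0\prod_{n_j<0}\varphi_j(s)^{-n_j},\qquad s\in G .
\end{equation}

\emph{Step 1. $G^\circ$ acts transitively on each $\mathbb C^{d_j}\setminus\{0\}$.}

Drop the index $j$. The vectors $A(x)^{-1}g(x)$, $x\in I$, span $\mathbb C^d$. Indeed, if $\eta^TA^{-1}g\equiv0$, then $(\eta^TA^{-1})'=-\eta^TA^{-1}gf^TA^{-1}=0$. So $\eta^TA^{-1}$ is a constant row that annihilates $g$, and $\eta=0$.

For $z\ne0$, the tangent space at $z$ to the orbit of $z$ contains $A(x)^{-1}g(x)\,f(x)^Tz$. The scalar $f(x)^Tz$ has only isolated zeros, so this tangent space is $\mathbb C^d$. All orbits in the connected set $\mathbb C^d\setminus\{0\}$ are thus open, and there is only one. In particular, the representation is irreducible.

\emph{Step 2. Two of the $\varphi_j$ have the same zeros.}

The map $s\mapsto s_j\omega_j$ makes $G^\circ$ a fiber bundle over $\mathbb C^{d_j}\setminus\{0\}$. The base is simply connected because $d_j\ge2$, and $G^\circ$ is connected, so the fibers are connected. The zero set $D_j$ of $\varphi_j$ in $G^\circ$ is the preimage of the connected smooth hypersurface $\{z\ne0:\lambda_j^Tz=0\}$. Hence $D_j$ is nonempty, smooth and connected, and so irreducible. Moreover, $\varphi_j$ vanishes along it to order one. By \eqref{poly}, $D_1=D_l$ for some $l\ne1$.

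\emph{Step 3. The matrices $A_1$ and $A_l$ are proportional in suitable bases.}

The ratio $\chi=\varphi_1/\varphi_l$ is a regular function on $G^\circ$, has no zeros, and equals one at the identity. By Rosenlicht's theorem \cite{rosenlicht}, any such function on a connected algebraic group is a character. The irreducible representations $s\mapsto s_1$ and $s\mapsto\chi(s)s_l$ now share the nonzero matrix coefficient $\varphi_1$. Both are isomorphic to the span of its right translates, so they are equivalent. Thus $d_1=d_l=d$, and after a complex change of basis for source $l$ we have $s_1=\chi(s)s_l$ on $G^\circ$. By Burnside's theorem the matrices $s_1$ span the full matrix algebra, and therefore
\begin{equation}\label{ends}
\omega_1\lambda_1^T=\omega_l\lambda_l^T .
\end{equation}

For $x\in I$, conjugation by $\mathcal A(x)$ preserves $G^\circ$. Hence $A_1s_1A_1^{-1}=\varepsilon(s)A_ls_1A_l^{-1}$ for a continuous scalar function $\varepsilon$ on $G^\circ$. Taking determinants gives $\varepsilon^d=1$, so $\varepsilon=1$ by connectedness. Thus $A_l^{-1}A_1$ commutes with all $s_1$ and is scalar. Write $A_l(x)=c(x)A_1(x)$. By \eqref{linear} and \eqref{ends}, $c(x)=F_l(x)/F_1(x)$. This ratio is positive and analytic on $(0,\infty)$, so $A_l=cA_1$ holds on all of $(0,\infty)$.

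\emph{Step 4. The factor $c$ equals one.}

We have $c'A_1=A_l'-cA_1'$, which has rank at most two. If $d\ge3$, this forces $c'\equiv0$. If $d=2$, then $\det A_1'=0$ gives
\[
0=\det A_l'=\det(c'A_1+cA_1')=c'\,(c\det A_1)' .
\]
By analyticity, either $c'\equiv0$ or $c\det A_1$ is a nonzero constant. The second alternative is impossible, since $(c\det A_1)^2=\det A_1\det A_l\to0$ as $x\downarrow0$. So $c$ is constant, and letting $x\to\infty$ gives $c=1$. By \eqref{linear} and \eqref{ends}, sources $1$ and $l$ have the same law, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thmA}}
For $i=1,\dots,2k$ define recursively
\[
r_i=\sum_{j<i}R_j,\qquad R_i=\Lambda(2k,2k+r_i),
\]
and put $R_*=R_{2k}$ and $N(k)=2+4k^2R_*+2R_*^k$.

Cancel the sources common to the two decompositions. Suppose that $K\ge1$ distinct laws remain, so that $K\le2k$. Let $n_j\ne0$ be the multiplicity of the $j$th law in the first decomposition minus its multiplicity in the second. Put $h(x)=\prod_jF_j(x)^{n_j}$ for a single letter $x$, and let $H,\tilde H$ be the marginal distribution functions of the backgrounds. For large $x$ both are positive, and \eqref{product} gives $h=\tilde H/H$. Hence \eqref{relation} holds for $n\le N(k)$ when all letters are large. By analytic continuation it holds on $(0,\infty)^n$ for these $n$.

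Order the sources so that their ranks satisfy $2\le d_1\le\dots\le d_K\le\infty$. We claim that $d_i<R_i$ for all $i$. Otherwise, let $i$ be the first index with $d_i\ge R_i$, and form cross Hessians of size $R_i$. The cross Hessian of $\sum_t\log h(x_t)$ is zero. For $j<i$, \eqref{chain} and \eqref{linear} give $\rank\mathcal H\log F_j\le d_j+1\le R_j$. Therefore
\[
\rank\mathcal H\sum_{j\ge i}n_j\log F_j\le r_i .
\]
All sources in this sum have rank at least $R_i$. Lemma \ref{large} applies to them, since it uses words of length at most $2+R_i(K^2-K+2)\le N(k)$. It gives $n_i=0$, a contradiction. This proves the claim.

We next extend \eqref{relation} to all lengths, by the finite-dimensional argument familiar for functions of finite Markov chains \cite{gilbert}. Move the negative powers to the right side. By \eqref{linear} and Kronecker products, the difference of the two sides has the form $\xi^TM(x_1)\cdots M(x_n)\zeta$, with matrices of size at most $2R_*^k$. Let $V_n$ be the span of the vectors $M(x_1)\cdots M(x_i)\zeta$ with $0\le i\le n$. These spaces increase, and $V_n=V_{n+1}$ implies that all later ones equal $V_n$. So they are constant from $n=2R_*^k$ onward. Since $\xi^T$ annihilates $V_{N(k)}$, identity \eqref{relation} holds for all $n$. This contradicts Lemma \ref{finite}.

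Thus the two lists of sources agree. Dividing \eqref{product} by their positive distribution functions gives $H=\tilde H$ on $(0,\infty)$, and at zero by right continuity. \qed

\subsection{Proof of Theorem \ref{thmB}}\label{proofB}
For a locally complete source, define operators on finite signed measures by
\[
(\nu T_x)(dy)=1_{\{y\le x\}}\nu p(y)\,dy,\qquad \nu T_x'=\nu p(x)\,\delta_x .
\]
Both are bounded in total variation. The function $\nu p$ is continuous, so local completeness makes every $T_x$, $0<x\le\infty$, injective. The stationary density $\pi=\pi p$ is continuous and positive.

The value $F(x_1,\dots,x_n)$ is the total mass of $\pi T_{x_1}\cdots T_{x_n}$. Replace $T$ by $T'$ at any set of positions. By Scheff\'e's lemma and dominated convergence, the resulting mass is continuous in the letters, including at $\infty$ for the other positions. By the fundamental theorem of calculus, it is the mixed derivative of $F$ in the chosen positions. Finally, all transition probabilities are equivalent, so Doob's ergodic theorem gives $\nu T_\infty^m\to\nu((0,\infty))\,\pi$ in total variation.

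Cancel common sources, and suppose that $K\ge1$ distinct laws remain, with net multiplicities $n_j\ne0$. Then
\[
L:=\sum_jn_j\log F_j=\log F_{\tilde Z}-\log F_Z .
\]
Choose $m_0$ valid for both backgrounds, and let $r$ be the sum of the dimensions of the two spaces in the definition of finite rank. Put $R=\Lambda(K,K+r)$. All middle words $v$ below begin with $\infty^{m_0}$.

\emph{Step 1. The backgrounds contribute bounded rank.}

Choose bases of the two spaces from among their generating functions, and call the $r$ chosen functions $\kappa_i$. They are monotone in each letter, so their first partial derivatives exist at almost every $u\in(0,\infty)^R$. At such a $u$, the vector $\nabla_uL(u,v,w)$ lies in the span of the $\nabla\kappa_i(u)$ for all $v,w$. Hence $\rank\mathcal HL\le r$ at these $u$, and everywhere by continuity. By \eqref{chain}, $\sum_jn_jB_j/F_j$ has rank at most $K+r$.

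\emph{Step 2. A middle word that separates the sources.}

For each pair $e=\{j,l\}$ of distinct indices, $\log F_j-\log F_l$ is not constant on $(0,\infty)^2$. Choose a two-letter word $z_e$, and mark one of its letters, so that the derivative of this difference in the marked letter is nonzero. For each $i\le K$ let $\tau_{ie}$ be that derivative of $\log F_i$ at $z_e$. The vectors
\[
\Big(\prod_{e\in E}\tau_{ie}\Big)_{i\le K},\qquad E\text{ a set of at most }K-1\text{ pairs},
\]
span $\mathbb R^K$. Indeed, their span contains the vector with entries $\prod_{l\ne j}(\tau_{i,\{j,l\}}-\tau_{l,\{j,l\}})$, which is a nonzero multiple of the $j$th unit vector.

Let $v^{(m)}$ consist of $\infty^m$ followed by all the words $(z_e,\infty^m)$ in some order. Write $\partial^E$ for the mixed derivative in the marked letters of the pairs in $E$. Apply the convergence of $T_\infty^m$ to one block after another. It shows that each $\partial^EF_i(v^{(m)})$ converges, as $m\to\infty$, to the same derivative of $\prod_eF_i(z_e)$. Consequently
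\[
\partial^E(1/F_i)(v^{(m)})\longrightarrow\prod_eF_i(z_e)^{-1}\prod_{e\in E}(-\tau_{ie}).
\]
So for some $m\ge m_0$ and some $K$ of the sets $E$, the determinant of these derivatives at $v^\circ=v^{(m)}$ is nonzero. By continuity at infinity, there is $C$ such that it stays nonzero when $1/F_i(v)$ is replaced by $1/F_i(u,v,w)$, for all $u,w\in(C,\infty)^R$.

\emph{Step 3. Outer words that make $B_1$ invertible.}

Work with source $1$. Fix $u\in(C,\infty)^R$, and write $T_v$ for the product of the operators along a word $v$. Put $\nu_i=\delta_{u_i}T_{u_{>i}}T_{v^\circ}$. These $R$ measures are linearly independent. This follows by induction along $u$, since each $T_x$ is injective and produces absolutely continuous measures, while each new $\delta_{u_i}$ is an atom. Up to positive row and column factors, $B_1(u,v^\circ,w)$ has entries $(\nu_iT_{w_{<l}})p(w_l)$.

Choose $w_1,\dots,w_R$ in turn. Given $w_{<l}$, there is a nonzero $\xi\in\mathbb R^R$ orthogonal to the first $l-1$ columns of this matrix. The measure $\nu=\sum_i\xi_i\nu_iT_{w_{<l}}$ is nonzero, so $\nu p(w_l)\ne0$ for some $w_l>C$. Column $l$ then lies outside the span of the earlier columns. Thus $B_1(u,v^\circ,w)$ has rank $R$.

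Steps 1 and 2 and Lemma \ref{separate} give $\rank(n_1B_1)<R$, a contradiction. So the sources agree, and then $F_Z=F_{\tilde Z}$ by \eqref{product}. \qed

\subsection{Proof of Theorem \ref{thmC}}
The covariance inequality for bounded strongly mixing variables gives $\operatorname{var}(\bar\phi_{i,n})\le Ci/n$ for $i\le n/2$. Hence $E\Delta_n(\theta_0)=O(n^{-1/2})$. If $\theta_0\in\Theta_{m_*}$, then
\[
\Delta_n(\hat\theta_n)+\hat m_nn^{-1/4}\le\Delta_n(\theta_0)+m_*n^{-1/4}.
\]
It follows that $P(\hat m_n\le m_*)\to1$ and $\Delta_n(\hat\theta_n)\to_p0$. Thus $P_{\hat\theta_n}\phi_i\to_pP_{\theta_0}\phi_i$ for each $i$. The map $\theta\mapsto(P_\theta\phi_i)_{i\ge1}$ is continuous on the compact space $\Theta_{m_*}$, and it is injective by Theorem \ref{thmA} or \ref{thmB}. Its inverse is therefore continuous, and $\hat\theta_n\to_p\theta_0$. The number of sources is locally constant on $\Theta_{m_*}$, which gives the remaining assertion. \qed

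\subsection{Proofs of Propositions \ref{examples} and \ref{counter}}
\begin{proof}[Proof of Proposition \ref{examples}]
1. Nondegenerate normal distribution functions are analytic. So are the integrals over boxes $\prod_i[0,s_i]$ of products of copula densities analytic near $[0,1]^2$. The function $F$ is obtained from these by an analytic change of each variable.

2. On the normal scale, $\nu p$ is the convolution of a normal density with the image of $\nu$ under $x\mapsto\rho x$. It is analytic, and it is nonzero for $\nu\ne0$ by Fourier transformation. The transition density is bounded on that scale. The change of scale has a continuous positive derivative, and so preserves the required properties.

3. The transition density is continuous and positive. Uniformly in $x$, it is bounded above and away from zero on compact sets of $y$. Doeblin's condition gives a stationary law. Suppose that $\nu\ne0$ and that $\nu p$ vanishes on an interval. The entire function
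\[
\Phi(s)=\int\big[1-\exp\{-\sigma(x)^{\alpha(x)}e^{-\alpha(x)s}\}\big]\,\nu(dx)
\]
has derivative $-e^s\nu p(e^s)$ for real $s$. It is therefore constant, and letting $s\to\infty$ shows that it is zero. Let $\mu$ be the image of $\sigma^\alpha\nu$ under the injective map $x\mapsto e^{-\alpha(x)}$. Then $\mu\ne0$, and the largest point $t_0$ of its support lies in $(0,1)$. Expanding $\Phi(n)=0$ gives $\int t^n\mu(dt)=O(t_0^{2n})$. So the Cauchy transform of $\mu$ extends holomorphically to $|z|>t_0^2$. By Stieltjes inversion, $\mu$ is supported in $[0,t_0^2]$, which contradicts the choice of $t_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
1. Let $\sigma:(0,\infty)\to[1,2]$ be smooth, nonconstant, and equal to $1$ on $(0,1]$. Let $X$ be the stationary chain with transition distribution function $\exp\{-\sigma(x)/y\}$. Let $Z$ be i.i.d.\ with a smooth distribution function $H$ that is positive on $(0,\infty)$, with $H(0)=0$ and $H(1)=1$. Put $Q_t=\max(X_t,Z_t)$. If $Q_t\ne X_t$, then both are at most $1$, so $\sigma(Q_t)=\sigma(X_t)$ always. Hence $Q$ is itself a Markov chain, with transition distribution function $H(y)\exp\{-\sigma(x)/y\}$. Its transition density is smooth and positive, and it is not i.i.d. Source $X$ with background $Z$, and source $Q$ with background $0$, are the required decompositions.

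2. Put $s=e^{-1/x}$ and $t=e^{-1/y}$. Let $X$ be the stationary chain with $F(x,y)=st\{1+(1-s)(1-t)/2\}$, and let $Z$ be i.i.d.\ unit Fr\'echet. Let $\tilde X$ be the stationary chain with $\tilde F(x,y)=stF(x,y)$. On the $(s,t)$ scale both chains have polynomial marginal and transition densities. So both are analytic, and neither is i.i.d. Source $X$ with background $Z$, and source $\tilde X$ with background $0$, give the same law of $(Q_1,Q_2)$.
\end{proof}

\end{document}
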